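\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Neyman Games and the Density of Their Weighted Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} In a repeated game of incomplete information on one side, let each player care partly about the long-run average and partly about a weighted sum of the stage payoffs. Simon, Spie\.z and Toru\'nczyk proved that there is an equilibrium if finitely many stages carry weight. How many more can be allowed? For zero-sum games we give the exact answer: all games with a given sequence of weights, of sum less than one, have an equilibrium if and only if the weighted stages have density zero. The rate at which the weights decay plays no part. With positive upper density and small total weight, existence fails in every zero-sum game in which, at the prior, the undiscounted value is locally strictly concave and the average matrix game has unique optimal strategies. Density zero also suffices for non-zero-sum games if the payoffs of the uninformed player do not depend on the state, or if only finitely many stages are weighted by both players. The existence proof needs no topology beyond Kakutani's theorem.

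{\bf Key words:} Repeated games, incomplete information on one side, discounted and undiscounted payoffs, non-existence of equilibria, joint plans

\section{Introduction}

Consider the repeated game of Aumann and Maschler (1995). A state is drawn once from a finite set and shown only to Player One. The two players then play the bimatrix game belonging to that state infinitely often, and they see each other's moves. Suppose that a player gives the weight $\lambda_t\ge0$ to the payoff of stage $t$, and the remaining weight $\mu=1-\sum_t\lambda_t>0$ to the long-run average. The two players may use different weights.

When all the $\lambda_t$ vanish, the existence of an equilibrium is due to Sorin (1983) for two states and to Simon, Spie\.z and Toru\'nczyk (1995) in general. The latter proof rests on a theorem of Borsuk--Ulam type. Answering a question of A.~Neyman, Simon, Spie\.z and Toru\'nczyk (2021, Theorem 4) extended existence to the case of finitely many positive weights, and they named these games after him. They observed that with infinitely many positive weights there are still $\epsilon$-equilibria for every $\epsilon>0$, and they asked about exact equilibria.

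One might expect the answer to depend on how fast the weights decrease. We show that for zero-sum games it depends only on the set $S$ of stages with positive weight. If $S$ has positive upper density, then a classical game with two states and two moves for each player has, for suitable priors, no equilibrium. The same is true of every zero-sum game that satisfies a local condition of strict concavity and uniqueness at the prior, once the total weight is small. If $S$ has density zero, then every zero-sum game has an equilibrium. Thus in a zero-sum game one may weight all the prime-numbered stages in any way one likes, but existence can be lost by weighting every thousandth stage, however lightly.

Density zero is also sufficient for two kinds of non-zero-sum games. The first kind are those in which Player Two knows his own payoffs, the class studied by Shalev (1994). The second kind have arbitrary payoff matrices, but only finitely many stages are weighted by both players. This second kind includes all the games with finitely many weights and $\mu>0$. We do not settle whether density zero is sufficient for all non-zero-sum games.

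Why should density matter? In the undiscounted zero-sum game, Player Two protects himself by watching the frequencies of his opponent's moves and correcting for any imbalance. A stage with positive weight is of no use for such corrections. At that stage Player One makes a slight use of her information, and exact optimality then forces Player Two, in the limit, to play one particular mixed move. It does not matter how small the weight is. So Player One can create an imbalance at the weighted stages without meeting any response there. If these stages have density $\delta>0$, the whole correction has to be made at the other stages. When the value function is strictly concave this has a cost, and Player Two has nothing with which to pay it.

For existence, we first solve the game as if the long-run average were settled by one final message of Player One, sent after all the weighted stages. We call such a solution a {\em deferred plan}. Every game has one, by Kakutani's theorem and a passage to the limit. We do not use the 1995 existence theorem, and indeed obtain a short proof of it along the way. The remaining task is to transmit the final message in real time without disturbing the weighted stages. In the zero-sum case we show that the message can be dispensed with. In the other cases it is sent one binary digit at a time, in a code that is independent of the moves at the weighted stages.

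Mixtures of discounted and average payoffs were studied under complete information by Krass, Filar and Sinha (1992) and by Filar and Vrieze (1992). There an optimal strategy may fail to exist because a change of state is always better postponed. In our games the state never changes. Robustness with respect to the valuation of the payoff stream is studied for games with incomplete information by Neyman (2026), whereas our concern is exact optimality for one fixed valuation. Simon, Spie\.z and Toru\'nczyk (2020) extend the theory of myopic equilibria to correspondences with the spanning property, again for a finite first game. Our lower bound uses the standard recursive and dual descriptions of the value, for which see De Meyer (1996) and Mertens, Sorin and Zamir (2015). Our equilibria use the agreements and punishments of Aumann and Maschler (1995), and the approachability strategy of Blackwell (1956).

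The second section fixes the model. The third proves non-existence for positive upper density. The fourth constructs deferred plans, and the fifth turns them into equilibria when the density is zero. The last section shows that the threshold changes if the two parts of the payoff come from different matrices, and it states what remains open.

\section{Neyman games with infinitely many weights}

Let $K$, $I$ and $J$ be finite sets of states, rows and columns, each with at least two members. For $k\in K$ let $A^k$ and $B^k$ be the $I\times J$ payoff matrices of Players One and Two, normalised to have entries in $[-1,1]$. The state $\kappa$ is drawn according to a prior $p_0$ in the interior of $\Delta(K)$ and is told to Player One only. At every stage $t=1,2,\dots$ she chooses a row $i_t$, he simultaneously chooses a column $j_t$, and both moves are announced. Let $a_t$ and $b_t$ be the corresponding entries of $A^\kappa$ and $B^\kappa$.

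For $d=1,2$ there are weights $\lambda^d_t\ge0$ with $\mu^d:=1-\sum_t\lambda^d_t>0$. Put
$$f^1_m=\sum_{t=1}^\infty\lambda^1_ta_t+\frac{\mu^1}{m}\sum_{t=1}^m a_t,\qquad
f^2_m=\sum_{t=1}^\infty\lambda^2_tb_t+\frac{\mu^2}{m}\sum_{t=1}^m b_t .$$
We call this a {\em Neyman game}, whether or not the positive weights are finite in number. The notion of equilibrium is that of Simon, Spie\.z and Toru\'nczyk (2021).

\head{Definition.} A pair of behaviour strategies is an {\em equilibrium} if for $d=1,2$ the expectations $\E[f^d_m\mid\kappa=k]$ converge for every $k$, and no change of strategy by Player $d$ alone makes $\limsup_m\E f^d_m$ larger than the limit of $\E f^d_m$ under the given pair.

A stage $t$ is {\em weighted} if $\lambda^1_t+\lambda^2_t>0$, and $S$ is the set of weighted stages. Its {\em upper density} is $\limsup_m|S\cap[1,m]|/m$. If this number is zero, we say that $S$ has {\em density zero}. The game is {\em zero-sum} if $B^k=-A^k$ for all $k$ and both players have the same weights.

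For $q\in\Delta(K)$ let $A(q)=\sum_kq^kA^k$. For $x\in\Delta(I)$ and $\tau\in\Delta(J)$ let $xA\tau\in\R^K$ be the vector with coordinates $xA^k\tau$, and identify a row $i$ with the corresponding vertex of $\Delta(I)$. For $\gamma\in\Delta(I\times J)$ let $\gamma A\in\R^K$ be the vector whose coordinate $\gamma A^k$ is the average of the entries of $A^k$ under $\gamma$. The same notation applies to $B$. Inequalities between vectors are meant coordinatewise. Put
$$a^*(q)=\max_x\min_\tau xA(q)\tau,\qquad b^*(q)=\max_\tau\min_x xB(q)\tau ,$$
and let $v$ be the least concave function above $a^*$. These three functions are continuous. The set of individually rational vectors of Player One is
$$Y=\{y\in\R^K\mid y\cdot q\ge a^*(q)\text{ for all }q\}=\{y\in\R^K\mid y\cdot q\ge v(q)\text{ for all }q\}.$$
The minimax theorem, applied to the function $(xA\tau-y)\cdot q$ of $\tau$ and $q$, shows that
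\begin{equation}\label{reply}
\text{for all }y\in Y\text{ and }x\in\Delta(I)\text{ there is }\tau\in\Delta(J)\text{ with }xA\tau\le y .
\end{equation}

Finally, $H$ is the set of finite sequences of rows. If $\omega$ is a finite or infinite sequence of rows, then $\omega_n$ is its $n$th term and $\omega^n$ is its initial segment of length $n$.

\section{Weights of positive upper density}

In this section the game is zero-sum. We write $\lambda_t$ and $\mu$ for the common weights, and $\Lambda_t=\sum_{s\ge t}\lambda_s$.

\head{Definition.} An interior point $q$ of $\Delta(K)$ is {\em regular} if $v$ is strictly concave on a neighbourhood of $q$ and each player has exactly one optimal strategy in the matrix game $A(q)$. The set of regular points is denoted by $\mathcal R$.

In the well-known example of Aumann and Maschler,
\begin{equation}\label{AM}
A^1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A^2=\begin{pmatrix}0&0\\0&1\end{pmatrix},
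\end{equation}
one has $a^*(q)=v(q)=q^1q^2$, and every interior point is regular.

\head{Theorem 1.} Let the weighted stages of a zero-sum Neyman game have positive upper density.

(i) If the matrices are those of (\ref{AM}) and $\min(p_0^1,p_0^2)<\mu$, then the game has no equilibrium.

(ii) If the matrices are arbitrary and $p_0$ is regular, then there is $\epsilon>0$, depending only on the matrices and on $p_0$, such that the game has no equilibrium whenever $\sum_t\lambda_t<\epsilon$.

\head{Remark 1.} Part (i) gives a game without equilibria for every sequence of weights whose support has positive upper density. If $\mu>\frac12$, it applies to every prior. Part (ii) applies to all zero-sum games near (\ref{AM}) with the uniform prior. Indeed a small change of the matrices changes $a^*$ little in the uniform norm, while for $\frac14\le q^1\le\frac34$ it leaves $A(q)$ completely mixed and changes $a^*$ little in the $C^2$ norm.

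\medskip
The proof needs two lemmas. In the first we use two results of Bohnenblust, Karlin and Shapley (1950). The matrix games in which both optimal strategies are unique form an open set. In such a game, every row that is a best reply to the optimal strategy of Player Two is used by the optimal strategy of Player One.

\head{Lemma 1.} The set $\mathcal R$ is open. Let $q^*\in\mathcal R$, let $x^*$ and $\tau^*$ be the optimal strategies in $A(q^*)$, and put $y^*=x^*A\tau^*$. Then

(i) $a^*(q)=y^*\cdot q+o(\Vert q-q^*\Vert)$ as $q\to q^*$;

(ii) $y^*$ is the only member $y$ of $Y$ with $y\cdot q^*\le v(q^*)$, and $y^*\cdot q>v(q)$ for all $q\ne q^*$;

(iii) there are a row $i^*$ and a state $k$ such that $x^*_{i^*}>0$ and $i^*A^k\tau^*>y^{*k}$.

\head{Proof:} Openness follows from the first result just quoted. Let $x$ and $\tau$ be optimal in $A(q)$. Optimality in $A(q)$ and in $A(q^*)$ gives
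$$(x^*A\tau)\cdot(q-q^*)\le a^*(q)-a^*(q^*)\le(xA\tau^*)\cdot(q-q^*).$$
By uniqueness, $(x,\tau)\to(x^*,\tau^*)$ as $q\to q^*$. This proves (i).

Wherever $v>a^*$, the function $v$ is affine on a segment through the point. So $v=a^*$ near $q^*$. By (i), the concave function $v$ has exactly one supporting affine function at the interior point $q^*$, namely $q\mapsto y^*\cdot q$. The set on which this function agrees with $v$ is convex, and by strict concavity it is $\{q^*\}$. This proves (ii).

Let $q\neq q^*$ be close to $q^*$, with $x$ and $\tau$ as above. Then $\tau$ uses every column that $\tau^*$ uses, so $xA(q)\tau^*=a^*(q)$. By the second result quoted, a row not used by $x^*$ is not a best reply to $\tau^*$ in $A(q^*)$. It is therefore not a best reply to $\tau$ in $A(q)$, and $x$ does not use it. If $iA\tau^*=y^*$ held for all the rows used by $x^*$, we would get $v(q)=a^*(q)=y^*\cdot q$, contrary to (ii). So these vectors are not all equal to their average $y^*$, and (iii) follows. \done

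Let $\delta>0$ be the upper density of $S$. Fix a free ultrafilter on $\N$ along which $|S\cap[1,m]|/m$ tends to $\delta$. For a bounded sequence $g=(g_s)$ of numbers or vectors, let $L(g)$ be the limit of $\frac1m\sum_{s\le m}g_s$ along this ultrafilter. The map $L$ is linear and monotone, it ignores any finite number of terms, and it lies between the lower and the upper limit of the averages.

A {\em row strategy} of Player Two is a map $\tau:H\to\Delta(J)$, that is, a strategy which looks only at the past rows. Let $h\in I^{t-1}$, and let $\nu$ be a probability distribution on the infinite sequences of rows that begin with $h$. Define
$$g_s=\int\omega_sA\tau(\omega^{s-1})\,d\nu(\omega),\qquad
G(h,\nu,\tau)=\sum_{s\ge t}\lambda_sg_s+\mu L(g),$$
and let $z^k(h,\tau)=\sup_\nu G^k(h,\nu,\tau)$. This is the most that Player One can obtain from stage $t$ on in the state $k$. Clearly $z(h,\tau)\in[-1,1]^K$. As $G$ is affine in $\nu$,
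\begin{equation}\label{rec}
z^k(h,\tau)=\max_{i\in I}\big[\lambda_t\,iA^k\tau(h)+z^k(hi,\tau)\big].
\end{equation}
Let $Z_t$ be the set of vectors $z$ such that $z\ge z(h,\tau)$ for some row strategy $\tau$. It does not depend on the choice of $h\in I^{t-1}$, and it is convex because $G$ is affine in $\tau$. Define the concave function $V_t(q)=\inf_{z\in Z_t}z\cdot q$.

To every behaviour strategy of Player Two there is an {\em associated} row strategy. Its value at $h\in I^{t-1}$ is the distribution of $j_t$ when Player One plays the rows $h$ regardless of the columns. The two strategies yield the same expected stage payoffs against every strategy of Player One that ignores the columns.

For $\pi\in\Delta(K\times I)$ let $c(\pi)=\min_j\sum_{k,i}\pi(k,i)A^k_{ij}$. This is the stage payoff that Player One guarantees when the state and her row have the joint distribution $\pi$.

\head{Lemma 2.} (i) $(\mu+\Lambda_t)v\le V_t\le\mu v+\Lambda_t$. In particular $|V_t-\mu v|\le\Lambda_t$.

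(ii) For all $t$ and $q$ there is $\pi\in\Delta(K\times I)$ with marginal $q$ on $K$ such that
\begin{equation}\label{split}
V_t(q)\le\lambda_tc(\pi)+\sum_{i:\,x_i>0}x_iV_{t+1}(q_i),
\end{equation}
where $x$ is the marginal of $\pi$ on $I$ and $q_i=\pi(\,\cdot\mid i)$. If $\lambda_t=0$, one can take $x$ uniform and all $q_i$ equal to $q$.

\head{Proof:} (i) Let the rows after $h$ be drawn independently from an optimal strategy in $A(q)$. This shows that $z\cdot q\ge(\mu+\Lambda_t)a^*(q)$ for all $z\in Z_t$, and concavity gives the lower bound. By the theorem of Aumann and Maschler (1995), for the prior $q$ Player Two has a strategy that keeps the upper limit of the expected average payoffs at most $v(q)$ against every strategy of Player One. The associated row strategy, started at stage $t$, gives the upper bound.

(ii) Let $\theta\in\Delta(J)$ and $z_i\in Z_{t+1}$ for $i\in I$. By (\ref{rec}), the vector with coordinates $\max_i[\lambda_t\,iA^k\theta+z_i^k]$ belongs to $Z_t$. Hence
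$$V_t(q)\le\inf_{\theta,(z_i)}\ \max_\pi\ \sum_{k,i}\pi(k,i)\big[\lambda_t\,iA^k\theta+z^k_i\big],$$
where $\pi$ ranges over the compact convex set of distributions with marginal $q$. The sum is affine in $\pi$ and affine in $(\theta,(z_i))$. By the minimax theorem the infimum and the maximum can be exchanged, which gives (\ref{split}). The last assertion follows from the concavity of $V_{t+1}$. \done

\head{Proof of Theorem 1:} Suppose that there is an equilibrium. The argument has five steps.

a) Start from $q(\emptyset)=p_0$. If $q(h)$ has been defined for some $h\in I^{t-1}$, choose $\pi(h)$ for $t$ and $q(h)$ as in Lemma 2(ii), making the uniform choice when $\lambda_t=0$. Let $x(h)$ be its marginal on $I$, and put $q(hi)=\pi(h)(\,\cdot\mid i)$ whenever $x_i(h)>0$. Call $h$ {\em admissible} if $q(h)$ is defined by this process.

Let the rows $\omega$ be drawn successively according to the $x(h)$. Then $q(\omega^n)$ is a bounded martingale, and we denote its limit by $q_\infty$. Iterating (\ref{split}) and using Lemma 2(i), we obtain
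\begin{equation}\label{total}
v(p_0)\le V_1(p_0)\le\sum_t\lambda_t\,\E\,c(\pi(\omega^{t-1}))+\mu\,\E\,v(q_\infty).
\end{equation}

b) Let $a$ be the equilibrium payoff of Player One. Let $\tau$ be the row strategy associated to the equilibrium strategy of Player Two, and write $z(h)=z(h,\tau)$. Player One has no profitable deviation that ignores the columns, so $z(\emptyset)\cdot p_0\le a$. Now let $\tau'$ be any row strategy. Against $\tau'$, the equilibrium strategy of Player One generates in each state $k$ some distribution $\nu^k$ on the sequences of rows. Since $\tau'$ is not a profitable deviation, $\sum_kp_0^kG^k(\emptyset,\nu^k,\tau')\ge a$. So $V_1(p_0)\ge a$, and therefore $z(\emptyset)\cdot p_0=V_1(p_0)$.

We claim that
\begin{equation}\label{tight}
z(h)\cdot q(h)=V_t(q(h))\quad\text{for every admissible }h\in I^{t-1}.
\end{equation}
Assume this for $h$. By (\ref{rec}) and (\ref{split}), with the sums taken over the rows used by $x(h)$,
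\begin{align*}
V_t(q(h))=z(h)\cdot q(h)&\ge\lambda_tc(\pi(h))+\sum_ix_i(h)\,z(hi)\cdot q(hi)\\
&\ge\lambda_tc(\pi(h))+\sum_ix_i(h)V_{t+1}(q(hi))\ \ge\ V_t(q(h)).
\end{align*}
The second inequality holds term by term, so each term is an equality. This proves (\ref{tight}) by induction.

c) We will show that almost surely $q_\infty\notin\mathcal R$. Otherwise there are admissible $h_n\in I^n$ such that $q(h_n)$ tends to some $q^*\in\mathcal R$. Take $x^*,\tau^*,y^*,i^*$ and $k$ from Lemma 1. Below, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly over all admissible $h$ that begin with $h_n$.

By (\ref{rec}), no coordinate of $z(h)$ exceeds that of $z(h_n)$ by more than $\Lambda_{n+1}$. With (\ref{tight}) and Lemma 2(i) this gives
$$z(h)\cdot q^*\le z(h_n)\cdot q(h_n)+o(1)=\mu v(q^*)+o(1).$$
Lemma 2(i) also gives $z(h)\cdot q\ge\mu v(q)-\Lambda_{n+1}$ for all $q$. By compactness and the first half of Lemma 1(ii),
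\begin{equation}\label{zclose}
z(h)=\mu y^*+o(1).
\end{equation}
Now (\ref{tight}) says that $y^*\cdot q(h)=v(q(h))+o(1)$. By the second half of Lemma 1(ii), it follows that $q(h)=q^*+o(1)$.

Suppose in addition that $h\in I^{t-1}$ with $\lambda_t>0$, and write $q=q(h)$. For every row $i$, admissible or not, (\ref{rec}), (\ref{tight}), (\ref{split}) and the concavity of $V_{t+1}$ give
$$\lambda_t\,iA(q)\tau(h)+V_{t+1}(q)\le z(h)\cdot q=V_t(q)\le\lambda_tc(\pi(h))+V_{t+1}(q).$$
We cancel $V_{t+1}(q)$ and divide by $\lambda_t$. This is the reason why the size of the weight is irrelevant. As $q$ and all the posteriors $q(hi)$ equal $q^*+o(1)$, we get
$$\max_i\,iA(q^*)\tau(h)\le c(\pi(h))+o(1)=\min_j\,x(h)A(q^*)j+o(1).$$
So $x(h)$ and $\tau(h)$ are optimal in $A(q^*)$ up to $o(1)$. By uniqueness,
\begin{equation}\label{pinned}
x(h)=x^*+o(1)\quad\text{and}\quad\tau(h)=\tau^*+o(1)\qquad\text{at all weighted stages.}
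\end{equation}

d) Fix $q\in\Delta(K)$. After $h_n$, let Player One play $i^*$ at every weighted stage, and at every other stage draw her row independently from an optimal strategy in $A(q)$. Call the resulting distribution $\nu$. If $n$ is large, all the finite sequences that occur are admissible. At the weighted stages this follows from (\ref{pinned}) and $x^*_{i^*}>0$, and at the other stages every row is admissible.

Hence for $s>n$ we have $g_s\cdot q=i^*A(q)\tau^*+o(1)$ if $s\in S$, and $g_s\cdot q\ge a^*(q)$ if $s\notin S$. On the other hand $G(h_n,\nu,\tau)\le z(h_n)$, so $L(g)\le y^*+o(1)$ by (\ref{zclose}). Letting $n\to\infty$, we conclude that
$$\delta\,(i^*A\tau^*-y^*)\cdot q\le(1-\delta)\big(y^*\cdot q-a^*(q)\big)\qquad\text{for all }q\in\Delta(K).$$
Take $q=(1-r)q^*+re_k$, where $e_k$ is the vertex of the state $k$ and $r>0$ is small. Since $x^*$ uses $i^*$, we have $(i^*A\tau^*-y^*)\cdot q^*=0$. So the left side is $\delta r(i^*A^k\tau^*-y^{*k})$, a fixed positive multiple of $r$. The right side is $o(r)$ by Lemma 1(i). This contradiction shows that $q_\infty\notin\mathcal R$ almost surely.

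e) In the game (\ref{AM}) this means that $q_\infty$ is a vertex, so $v(q_\infty)=0$. Let $p=\min(p_0^1,p_0^2)$. As $c(\pi(h))\le q^k(h)$ for both states $k$, inequality (\ref{total}) gives $p(1-p)\le(1-\mu)p$. Thus $p\ge\mu$, which proves (i).

For (ii), let $y_0$ be the vector that Lemma 1 attaches to $p_0$. The minimum $\eta$ of $y_0\cdot q-v(q)$ over the compact set $\Delta(K)\setminus\mathcal R$ is positive, and
$$\E\,v(q_\infty)\le y_0\cdot p_0-\eta=v(p_0)-\eta .$$
So (\ref{total}) gives $\mu\eta\le\Lambda_1(1-v(p_0))\le2\Lambda_1$, that is, $\Lambda_1\ge\eta/(2+\eta)$. We can take $\epsilon=\eta/(2+\eta)$. \done

\section{Deferred plans}

We return to general Neyman games. If $S$ is finite, we add to it an infinite set of density zero, whose stages keep the weight zero. Write $S=\{t_1<t_2<\cdots\}$ and
$$\alpha_n=\lambda^1_{t_n},\qquad\beta_n=\lambda^2_{t_n},\qquad W_n=\mu^1+\sum_{r>n}\alpha_r ,$$
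so that $W_0=1$. From now on a sequence of rows lists only the rows played at the stages of $S$.

A final message will consist of a distribution on pairs of moves, together with a belief at which that distribution is acceptable to Player Two. The compact set of such messages is
$$M=\{(\gamma,\rho)\in\Delta(I\times J)\times\Delta(K)\mid(\gamma B)\cdot\rho\ge b^*(\rho)\}.$$
Given a probability distribution $P$ on $K\times I^\N\times M$, we denote the coordinates by $(\kappa,\omega,\gamma,\rho)$. We write $P(k,h)$ for the probability that $\kappa=k$ and $\omega$ begins with $h$.

\head{Definition.} A {\em deferred plan} consists of such a distribution $P$, with marginal $p_0$ on $K$, and of maps $\tau:H\to\Delta(J)$ and $y:H\to Y\cap[-1,1]^K$, with the following properties.

(P1) For all $n\geq 0$, $h\in I^n$, $i\in I$ and $k\in K$,
$$W_ny^k(h)\ge\alpha_{n+1}\,iA^k\tau(h)+W_{n+1}y^k(hi),$$
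with equality if $P(k,hi)>0$.

(P2) For every $h\in H$, the strategy $\tau(h)$ maximises $\sum_{k,i}P(k,hi)\,iB^k\theta$ over $\theta\in\Delta(J)$.

(P3) The conditional distribution of $\kappa$ given $(\omega,\gamma,\rho)$ is $\rho$.

(P4) Almost surely $\gamma A\le y(\omega)$ and $\gamma A^\kappa=y^\kappa(\omega)$, where $y(\omega)=\lim_ny(\omega^n)$.

\medskip
The limit in (P4) exists for every $\omega$. Indeed, by (P1) the bounded sequence of vectors
$$\sum_{r\le n}\alpha_r\,\omega_rA\tau(\omega^{r-1})+W_ny(\omega^n)$$
is non-increasing, and $W_n\to\mu^1>0$. It follows also that
\begin{equation}\label{path}
\sum_{n=1}^\infty\alpha_n\,\omega_nA^k\tau(\omega^{n-1})+\mu^1y^k(\omega)\le y^k(\emptyset)\qquad\text{for all }\omega\text{ and }k,
\end{equation}
with equality almost surely for $k=\kappa$.

\head{Theorem 2.} Every Neyman game has a deferred plan.

\head{Proof:} a) Fix $N\ge1$ and a finite set $X\subset\Delta(I)$ that is $\frac1N$-dense in the $\ell^1$ norm. We let Player One play $N$ rows and then name a member of $X$. Player Two answers the named mixed row with a maxmin strategy for his current belief.

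Formally, the unknowns are the following:

-- a distribution $\pi$ on $K\times I^N\times X$ with marginal $p_0$;

-- a strategy $\tau(h)\in\Delta(J)$ for every $h$ of length less than $N$;

-- a belief $\rho(h,x)\in\Delta(K)$ and a strategy $\theta(h,x)\in\Delta(J)$ for every $(h,x)\in I^N\times X$.

We impose four conditions.

(1) If $\pi(k,h,x)>0$, then $(h,x)$ maximises
$$\sum_{n=1}^N\alpha_n\,h_nA^k\tau(h^{n-1})+W_N\,xA^k\theta(h,x).$$

(2) Each $\tau(h)$ satisfies (P2) with $\pi$ in place of $P$.

(3) $\pi(k,h,x)=\rho^k(h,x)\sum_l\pi(l,h,x)$ for all $k$, $h$ and $x$.

(4) $\min_i\,iB(\rho(h,x))\theta(h,x)=b^*(\rho(h,x))$ for all $h$ and $x$.

These conditions determine, respectively, sets of admissible values for $\pi$, $\tau$, $\rho$ and $\theta$ in terms of the other unknowns. Each of the four correspondences has non-empty convex values and a closed graph. By Kakutani's theorem all four conditions can be satisfied at once. (This is a myopic equilibrium in the sense of Simon, Spie\.z and Toru\'nczyk (2021): Player One optimises while the beliefs are held fixed.)

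b) Take such a solution, and write $\tau_N$ for its component $\tau$. For $h\in I^N$ let $y_N^k(h)=\max_{x\in X}xA^k\theta(h,x)$. For $h\in I^n$ with $n<N$ define, backwards,
$$W_ny_N^k(h)=\max_i\big[\alpha_{n+1}\,iA^k\tau_N(h)+W_{n+1}y^k_N(hi)\big].$$
These vectors lie in $[-1,1]^K$. By condition (1), property (P1) holds for $n<N$ with $\pi$ in place of $P$. We claim that
\begin{equation}\label{nearIR}
y_N(h)\cdot q\ge a^*(q)-1/N\qquad\text{for all }q\in\Delta(K).
\end{equation}
Let $x_q$ be optimal for Player One in $A(q)$. If $h\in I^N$, choose $x\in X$ within $\frac1N$ of $x_q$. Then $y_N(h)\cdot q\ge xA(q)\theta(h,x)\ge a^*(q)-\frac1N$. For shorter $h$, average the inequalities (P1) over $i$ and $k$ with the weights $x_q$ and $q$, and use backward induction.

Let $(\kappa,h,x)$ have the distribution $\pi$. Extend $h$ to an infinite sequence $\omega$ by repeating some fixed row. Let $\gamma$ be the product of $x$ and $\theta(h,x)$, and let $\rho=\rho(h,x)$. By condition (4) we have $(\gamma,\rho)\in M$. By condition (3) the resulting distribution $P_N$ satisfies (P3).

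Let $n\le N$. Almost surely under $P_N$,
$$W_ny_N(\omega^n)\ge\sum_{n<r\le N}\alpha_r\,\omega_rA\tau_N(\omega^{r-1})+W_N\,\gamma A,$$
with equality in the coordinate $\kappa$. Each coordinate of the right side differs from that of $\mu^1\gamma A$ by at most $W_n-\mu^1$. So almost surely
\begin{equation}\label{approx}
\begin{aligned}
\mu^1\gamma A^k-W_ny_N^k(\omega^n)&\le W_n-\mu^1\quad\text{for all }k,\\
|\mu^1\gamma A^\kappa-W_ny^\kappa_N(\omega^n)|&\le W_n-\mu^1 .
\end{aligned}
\end{equation}

c) Pass to a subsequence along which $P_N$ converges weakly to some $P$, and $\tau_N(h)$ and $y_N(h)$ converge to some $\tau(h)$ and $y(h)$ for every $h\in H$. By (\ref{nearIR}), $y(h)\in Y$. Since $P_N(k,h)\to P(k,h)$, properties (P1) and (P2) pass to the limit. So does (P3), because it says that $\E[\phi\,(1_{\{\kappa=k\}}-\rho^k)]=0$ for every $k$ and every continuous function $\phi$ of $(\omega,\gamma,\rho)$.

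For fixed $n$, the left sides of (\ref{approx}) are continuous functions that converge uniformly as $N\to\infty$. Hence (\ref{approx}) holds almost surely under $P$, with $y$ in place of $y_N$. Letting $n\to\infty$ gives (P4). \done

\head{Remark 2.} Suppose that all the weights vanish. By (P3), (P4) and (\ref{path}), almost every message satisfies $\gamma A\le y(\emptyset)$, with equality at each state $k$ for which $\rho^k>0$. Since $p_0=\E\rho$, the prior is a convex combination of the beliefs of finitely many such messages. These messages, with the individually rational vector $y(\emptyset)$, form a joint plan equilibrium in the sense of Aumann and Maschler (1995). So the existence theorem of Simon, Spie\.z and Toru\'nczyk (1995) follows from Kakutani's theorem. The reason is visible in (\ref{nearIR}): once Player One may name any mixed row, her individual rationality is a consequence of her optimising.

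\medskip
When the stage payoffs are opposed and Player One has infinitely many positive weights, her rows already reveal all that has to be revealed.

\head{Lemma 3.} Suppose that $B^k=-A^k$ for all $k$ and that $\alpha_n>0$ for infinitely many $n$. Then there is a deferred plan in which $(\gamma,\rho)$ is a function of $\omega$.

\head{Proof:} Take any deferred plan. Let $q_n$ and $q_\infty$ be the conditional distributions of $\kappa$ given $\omega^n$ and given $\omega$, so that $q_n\to q_\infty$ almost surely. Here $b^*=-a^*$. By (P3), (P4) and the definition of $M$,
$$y(\omega)\cdot\rho=(\gamma A)\cdot\rho\le a^*(\rho)\le v(\rho)\qquad\text{almost surely.}$$
Conditioning on $\omega$ and using the concavity of $v$, we get $y(\omega)\cdot q_\infty\le v(q_\infty)$. As $y(\omega)\in Y$, this is an equality.

Let $d_n=\E[\omega_nA^\kappa\tau(\omega^{n-1})]$. By (P2), this number does not decrease if $\tau(\omega^{n-1})$ is replaced by an optimal strategy of Player Two in $A(q_{n-1})$. Hence
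$$d_n\le\E\,a^*(q_{n-1})+\E\Vert q_n-q_{n-1}\Vert_1,\qquad\text{and so}\qquad\limsup_nd_n\le\E\,a^*(q_\infty).$$
On the other hand, concavity and the equalities in (P1) give
$$W_n\E\,v(q_\infty)\le W_n\E\,v(q_n)\le W_n\E[y(\omega^n)\cdot q_n]=\sum_{r>n}\alpha_rd_r+\mu^1\E\,v(q_\infty).$$
Thus $\sum_{r>n}\alpha_r\big(d_r-\E\,v(q_\infty)\big)\ge0$ for every $n$. Infinitely many of the $\alpha_r$ are positive, so $\limsup_nd_n\ge\E\,v(q_\infty)$. Since $a^*\le v$, we conclude that almost surely
$$a^*(q_\infty)=v(q_\infty)=y(\omega)\cdot q_\infty .$$

For such $\omega$, consider the compact convex set of those $\gamma'\in\Delta(I\times J)$ for which $\gamma'A\le y(\omega)$ and $(\gamma'A)\cdot q_\infty=y(\omega)\cdot q_\infty$. It is not empty, as one sees by applying (\ref{reply}) to an optimal strategy of Player One in $A(q_\infty)$. Let $\gamma'(\omega)$ be its member of least Euclidean norm. This is a Borel function of $\omega$, and $(\gamma'(\omega),q_\infty)\in M$. Replace the message by this pair, keeping the joint distribution of $\kappa$ and $\omega$. Properties (P1) and (P2) are unaffected, and (P3) and (P4) hold by construction. \done

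\section{Weights of density zero}

\head{Theorem 3.} A Neyman game whose weighted stages have density zero has an equilibrium in each of the following cases:

(i) $B^k=-A^k$ for all $k$;

(ii) $B^k$ does not depend on $k$;

(iii) there are only finitely many stages $t$ with $\lambda^1_t\lambda^2_t>0$.

In none of the cases need the two players have the same weights.

\head{Proof:} If Player One has only finitely many positive weights, then (iii) holds. So by Theorem 2 and Lemma 3 we can fix a deferred plan such that either (iii) holds or
$$\text{the matrix }B(\rho)\text{ is almost surely a function of }\omega.\eqno(*)$$
Choose an infinite set $D$ of stages that has density zero and is disjoint from $S$. If (iii) holds, let $D$ begin after the last stage weighted by both players. The set $C$ of all the remaining stages has density one. The stages of $S$ will be used for the rows $\omega$, those of $D$ for sending the message, and those of $C$ for realising $\gamma$.

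a) {\em The code.} By the randomisation lemma for probability kernels (Kallenberg (2002), Lemma 3.22), there is a Borel map $\phi:I^\N\times[0,1]\to M$ such that, for $U$ uniform on $[0,1]$, the distribution of $\phi(\omega,U)$ is the conditional distribution of the message given $\omega$. Draw $\omega$ and $U$ independently, put $(\gamma,\rho)=\phi(\omega,U)$, and then draw $\kappa$ according to $\rho$. By (P3) the result has the distribution $P$. We use $P$ also for the joint distribution that includes $U$.

In the state $k$, Player One draws $(\omega,U)$ from its conditional distribution given $\kappa=k$. At the stage $t_n$ she plays $\omega_n$. At the $n$th stage of $D$ she announces the $n$th binary digit of $U$. For this purpose one fixed row stands for $1$ and another for $0$, and any other row is read as $0$. She does all this whatever else happens in the game. Drawing each symbol conditionally on the state and the earlier symbols makes this a behaviour strategy.

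The {\em record} at stage $t$ is the list of the rows and digits that she has produced at the stages of $S\cup D$ before $t$. Let $\mathcal F_t$ be the finite algebra that it generates, and put
$$p_t=P(\kappa\in\cdot\mid\mathcal F_t),\qquad\hat\gamma_t=\E[\gamma\mid\mathcal F_t].$$
At records of probability zero, conditional expectations are given arbitrary values in their natural ranges. The $\mathcal F_t$ together determine $\omega$ and $U$. Therefore $p_t\to\rho$ and $\hat\gamma_t\to\gamma$ almost surely.

At the stages of $D$, Player Two plays a fixed column. At the stage $t_n$ he plays $\tau(\omega^{n-1})$ if $\alpha_n>0$. If $\alpha_n=0$, he plays a strategy $\theta$ that maximises
\begin{equation}\label{myopic}
\E[\omega_nB^\kappa\theta\mid\mathcal F_{t_n}].
\end{equation}
He too does this whatever else happens.

We claim that his move maximises (\ref{myopic}) whenever $\beta_n>0$. We may assume that $\alpha_n>0$ as well. By (P2) it is enough to show that (\ref{myopic}) equals $\E[\omega_nB^\kappa\theta\mid\omega^{n-1}]$. If (iii) holds, no digit has yet been sent, and there is nothing to prove. Otherwise, replace $B^\kappa$ by $B(\rho)$ in both conditional expectations, which changes neither of them. By $(*)$, the variable $\omega_nB(\rho)\theta$ is a function of $\omega$. The digits are independent of $\omega$, so the claim follows.

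b) {\em The agreement.} Let $y_t=y(\omega^n)$, where $n$ is the number of stages of $S$ before $t$. By (\ref{reply}), the polytope
$$\Gamma_t=\{\gamma'\in\Delta(I\times J)\mid\gamma'A\le y_t\}$$
is not empty. Let $\gamma_t$ be its nearest point to $\hat\gamma_t$. By the theorem of Hoffman (1952), the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, where the constant depends only on the matrix of the system. Together with (P4), this shows that the distance from $\gamma$ to $\Gamma_t$ tends to zero almost surely. Hence
\begin{equation}\label{gam}
\gamma_tA\le y_t\ \text{ at every record},\qquad\gamma_t\to\gamma\ \text{ almost surely under }P.
\end{equation}

For $t\in C$ define inductively a pair of moves $e_t$, regarded as a vertex of $\Delta(I\times J)$. It is the first pair, in some fixed order, at which the vector
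$$\sum_{s\in C,\ s\le t}\gamma_s-\sum_{s\in C,\ s<t}e_s$$
has its largest coordinate. Thus $e_t$ is a function of the record. The coordinates of the displayed vector add up to $1$, so the largest is positive. By induction, all the coordinates of $\sum_{s\in C,\,s\le t}(\gamma_s-e_s)$ exceed $-1$. As they add up to zero,
\begin{equation}\label{disc}
\sum_{s\in C,\ s\le t}(\gamma_s-e_s)\quad\text{is bounded, uniformly in }t\text{ and in the record.}
\end{equation}
The players agree to play $e_t$ at each stage $t\in C$. Let $T\le\infty$ be the first stage of $C$ at which a different pair is played.

c) {\em The punishments.} At the stages $t\in C$ with $t>T$, Player One plays a mixed row that holds Player Two down to $b^*(p_t)$ in the matrix game $B(p_t)$. She uses the same mixed row in all states.

At these stages Player Two uses Blackwell's strategy with the moving target $y_t$. Put
$$R_t=\sum_{s\in C,\ T<s\le t}(i_sAj_s-y_s)\in\R^K,$$
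and let $R_t^+$ be its coordinatewise positive part. He plays an optimal strategy in $A(q)$, where $q\in\Delta(K)$ is proportional to $R^+_{t-1}$, or arbitrary if $R^+_{t-1}=0$. Since $y_t\in Y$, the scalar product of $R^+_{t-1}$ with $i_tAj_t-y_t$ has non-positive conditional expectation. In the Euclidean norm we have $\Vert R^+_t\Vert\le\Vert R^+_{t-1}+i_tAj_t-y_t\Vert$. Hence, in every state and against every strategy of Player One,
\begin{equation}\label{black}
\E\Vert R_m^+\Vert^2\le4|K|m .
\end{equation}
This completes the description of the two strategies.

d) {\em The payoffs.} If both players follow these strategies, then $T=\infty$. By (\ref{gam}) and (\ref{disc}), and because $C$ has density one, the empirical distribution of the pairs of moves tends to $\gamma$ almost surely. So the expected payoffs converge in each state. By (P4) and the equality in (\ref{path}), Player One receives $y^k(\emptyset)$ in the state $k$. The expected average payoffs of Player Two tend to $\E[(\gamma B)\cdot\rho]$.

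e) {\em Deviations of Player One.} Let her use any strategy in the state $k$, and let $\omega$ be the rows that she actually plays at the stages of $S$. We apply (\ref{gam}) and (\ref{disc}) before $T$, and (\ref{black}) after $T$. This gives
$$\E\sum_{t\in C,\ t\le m}(a_t-y^k_t)\le O(\sqrt m).$$
On every play $y_t\to y(\omega)$, and $C$ has density one. So the upper limit of her expected average payoffs is at most $\E\,y^k(\omega)$. The expectation of her weighted sum is $\E\sum_n\alpha_n\,\omega_nA^k\tau(\omega^{n-1})$. By (\ref{path}), which holds for every $\omega$, she obtains at most $y^k(\emptyset)$.

f) {\em Deviations of Player Two.} Let him use any strategy. The distribution of $(\kappa,\omega,U)$ is still given by $P$. Every move that is not part of the record depends on $(\kappa,\omega,U)$ only through the record so far. Consequently the conditional distribution of $(\kappa,\omega,U)$ given all the moves before $t$ is $P(\,\cdot\mid\mathcal F_t)$. For the same reason, $T$ and $\kappa$ are conditionally independent given $(\omega,U)$.

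By the claim in a), he cannot increase his expected payoff at any stage with $\beta_n>0$. At a stage $t\in C$ after $T$, his conditional expected payoff is at most $b^*(p_t)$. Using (\ref{disc}) for the stages before $T$, we get
$$\E\sum_{t\in C,\ t\le m}b_t\le\E\sum_{t\in C,\ t\le m}\Big[1_{\{t<T\}}\,\gamma_tB^\kappa+1_{\{t>T\}}\,b^*(p_t)\Big]+O(1).$$
By bounded convergence, the upper limit of his expected average payoffs is at most
$$\E\big[1_{\{T=\infty\}}\,\gamma B^\kappa+1_{\{T<\infty\}}\,b^*(\rho)\big]
=\E\big[1_{\{T=\infty\}}\,(\gamma B)\cdot\rho+1_{\{T<\infty\}}\,b^*(\rho)\big].$$
As $(\gamma,\rho)\in M$, this is at most $\E[(\gamma B)\cdot\rho]$. So he gains in neither part of his payoff. \done

Theorems 1 and 3 together locate the threshold for zero-sum games, both for the whole class and for each game with a regular prior.

\head{Corollary 1.} Let $(\lambda_t)$ be non-negative weights of sum less than one.

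(i) Every zero-sum Neyman game with these weights has an equilibrium if and only if $\{t\mid\lambda_t>0\}$ has density zero.

(ii) For any matrices $A^k$ and any regular prior there is $\epsilon>0$ such that, whenever $\sum_t\lambda_t<\epsilon$, the corresponding zero-sum game has an equilibrium if and only if $\{t\mid\lambda_t>0\}$ has density zero.

\section{Another example and open questions}

Simon, Spie\.z and Toru\'nczyk (2021) point out that, for their argument with finitely many weights, the weighted sum and the long-run average may be computed from unrelated matrices. In that generality no infinite set of weighted stages can be allowed, however sparse it is.

Let $K=I=J=\{1,2\}$, with the uniform prior. Fix common weights, of which infinitely many are positive. In the weighted sum, Player Two pays $1$ to Player One if his column differs from the state, and otherwise pays nothing. In the long-run average, he pays her $1$ if her row equals the state, and otherwise pays nothing.

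Suppose that this zero-sum game has an equilibrium. Player One could play the first row for a long time and afterwards the row equal to the state. So her equilibrium payoff is at least $\frac12\sum_t\lambda_t+\mu$. Let Player Two deviate by always naming a most probable state, and let $p_t$ be his belief before stage $t$. Her expected weighted sum is then $\sum_t\lambda_t\E\min(p_t^1,p_t^2)$. The deviation is not profitable, so $p_t$ is almost surely uniform at every weighted stage. There are infinitely many weighted stages and $(p_t)$ is a martingale, so $p_t$ is uniform at every stage. Then her row equals the state with probability $\frac12$ at every stage. Her payoff is only $\frac12\sum_t\lambda_t+\frac12\mu$, and the deviation is profitable after all.

This is failure by endless postponement, as in Krass, Filar and Sinha (1992). Lemma 3 shows why it cannot occur in a zero-sum game with one set of matrices. Information that helps Player One in the long run helps her at the late weighted stages too, so she does not hold it back for ever. The failure in Theorem 1 has a different source, since there it is Player Two who lacks an optimal strategy.

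Two questions remain. The first is whether density zero is sufficient for every Neyman game. By Theorem 2 a deferred plan always exists, and the proof of Theorem 3 turns it into an equilibrium whenever $(*)$ holds. The only obstacle to this method is a final message that tells Player Two something about his own payoff matrix which the rows $\omega$ do not. Sending such a message early may change his best replies at the stages weighted by both players, and we do not know whether this can always be avoided.

The second question is whether density zero is necessary in cases (ii) and (iii) of Theorem 3. Our lower bound concerns zero-sum games only. In particular, we do not know whether an equilibrium always exists when one player weights every stage and the other cares only about the long-run average.

\section{References}

\begin{description}

\item Aumann, R. and Maschler, M. (1995), {\it Repeated Games with Incomplete Information}, with the collaboration of R. Stearns, M.I.T. Press.

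\item Blackwell, D. (1956), An Analog of the Minimax Theorem for Vector Payoffs, {\it Pacific Journal of Mathematics} {\bf 6}, pp. 1--8.

\item Bohnenblust, H.F., Karlin, S. and Shapley, L.S. (1950), Solutions of Discrete, Two-Person Games, in {\it Contributions to the Theory of Games I}, Princeton University Press, pp. 51--72.

\item De Meyer, B. (1996), Repeated Games, Duality and the Central Limit Theorem, {\it Mathematics of Operations Research} {\bf 21}, pp. 237--251.

\item Filar, J.A. and Vrieze, O.J. (1992), Weighted Reward Criteria in Competitive Markov Decision Processes, {\it Zeitschrift f\"ur Operations Research} {\bf 36}, pp. 343--358.

\item Hoffman, A.J. (1952), On Approximate Solutions of Systems of Linear Inequalities, {\it Journal of Research of the National Bureau of Standards} {\bf 49}, pp. 263--265.

\item Kallenberg, O. (2002), {\it Foundations of Modern Probability}, second edition, Springer.

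\item Krass, D., Filar, J.A. and Sinha, S.S. (1992), A Weighted Markov Decision Process, {\it Operations Research} {\bf 40}, pp. 1180--1187.

\item Mertens, J.-F., Sorin, S. and Zamir, S. (2015), {\it Repeated Games}, Cambridge University Press.

\item Neyman, A. (2026), Robust Optimization in Stochastic Games, arXiv:2611.01151.

\item Shalev, J. (1994), Nonzero-Sum Two-Person Repeated Games with Incomplete Information and Known-Own Payoffs, {\it Games and Economic Behavior} {\bf 7}, pp. 246--259.

\item Simon, R.S., Spie\.z, S. and Toru\'nczyk, H. (1995), The Existence of Equilibria in Certain Games, Separation for Families of Convex Functions and a Theorem of Borsuk--Ulam Type, {\it Israel Journal of Mathematics} {\bf 92}, pp. 1--21.

\item Simon, R.S., Spie\.z, S. and Toru\'nczyk, H. (2020), Myopic Equilibria, the Spanning Property, and Subgame Bundles, arXiv:2007.12876.

\item Simon, R.S., Spie\.z, S. and Toru\'nczyk, H. (2021), Games of Incomplete Information and Myopic Equilibria, {\it Israel Journal of Mathematics} {\bf 241}, pp. 721--748. Theorem numbers refer to the preprint arXiv:1801.02444 (2018).

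\item Sorin, S. (1983), Some Results on the Existence of Nash Equilibria for Non-Zero Sum Games with Incomplete Information, {\it International Journal of Game Theory} {\bf 12}, pp. 193--205.

\end{description}

\end{document}
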